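\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\g}{\gamma}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}

\title{\textsc{\Large Two Phase Transitions for Spiking Neurons on Nonamenable Unimodular Quasi-Transitive Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We study Nascimento's system of spiking neurons. A neuron with positive potential spikes at rate 1, which resets its potential and raises those of its neighbors by positive integer weights, and each unit of potential leaks away at rate $\g$. Suppose that the graph is nonamenable and that the weights, which need not be symmetric, are invariant under a unimodular quasi-transitive group of automorphisms. We prove that there is an interval of values of $\g$ in which the activity persists with positive probability although every neuron spikes only finitely often. This covers every Cayley graph of every finitely generated nonamenable group, with any invariant weights. On the homogeneous tree of degree $d$ with a constant weight $w$, it gives two phase transitions for all $d\geq3$, where $d>4w^2+1$ was required before. For bounded positive weights on that tree with no invariance, we replace the known sufficient condition $d>4w_1w_2+1$ by a weaker one that is logarithmic in each of the maximal weights $w_1,w_2$.
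\end{abstract}

\noindent{\bf AMS Mathematics Subject Classification.} 60K35, 60G55, 82C22

\medskip
\noindent{\bf Key words and phrases:} spiking neurons, intermediate phase, trees, nonamenable graphs

\section{Introduction}\label{SEC1}

This article concerns the following Markov process. Neurons occupy the vertices of an infinite graph, and each carries a non-negative integer potential. A neuron is {\it active} when its potential is positive. An active neuron spikes at rate 1: its potential drops to 0, and each neighbor gains an amount prescribed by a matrix of weights. In addition, every unit of potential is lost at rate $\g$, the {\it leakage parameter}. The process was introduced by Nascimento~\cite{N}. It belongs to the family of models initiated by Galves and L\"ocherbach~\cite{GL}, and it is a close relative of the two-state system for which Ferrari et al.~\cite{FGGL} found a phase transition on $\Z$.

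Activity started at one neuron may survive {\it globally}, meaning that some neuron is active at every time, or {\it locally}, meaning that a given neuron is active at arbitrarily large times. Let $\g_g$ and $\g_l$ be the corresponding critical values of $\g$. The main theorem of~\cite{N} states that $\g_l<\g_g$ on the homogeneous tree $\T_d$ of degree $d$ when
\begin{equation}\label{old}
d>4w_1w_2+1,
\end{equation}
where $w_1$ and $w_2$ are the largest weights towards a parent and towards a child. The proof compares explicit bounds for the two critical values. For unit weights it leaves out $d=3,4,5$, and for a fixed degree it leaves out all large weights. We know of no later improvement of~\eqref{old}.

The contact process has a similar history. Pemantle~\cite{P} separated its critical values on $\T_d$, $d\geq4$, by explicit bounds. Liggett~\cite{L} settled $d=3$, and Stacey~\cite{St} gave a proof for all $d\ge3$ that needs no numerical estimates. Swart~\cite{Sw} used random walks to show that the critical contact process on a nonamenable group dies out, and Campailla and Swart~\cite{CS} proved sharpness of the survival transition for a class of additive systems on groups. For Bernoulli percolation, Hutchcroft~\cite{Hu} approached the intermediate phase through the $\ell^2$ operator norm of the two-point function. A recent preprint of OpenAI~\cite{OA} completes that program on all nonamenable quasi-transitive graphs.

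Our main purpose is to show that neither a large degree, nor small weights, nor the absence of cycles is needed for the spiking system. We prove that $\g_l<\g_g$ whenever the graph is nonamenable and the weights are invariant under a unimodular quasi-transitive group. In particular this holds on $\T_d$ for every $d\ge3$ and every constant weight. The same proof applies to the system of~\cite{FGGL}. Since~\eqref{old} also allows weights with no invariance, we improve it in that setting too, by replacing the weights with their harmonic numbers.

Two ideas in the main proof come from~\cite{OA}. The first is to build local rules that select a point reached by the process, and to improve them until the spreading of that point, measured in $\ell^2$, far outweighs the cost of the rule. Our {\it probes} are time-directed versions of the ``local endpoint maps'' of that paper. The second is to play the small $\ell^2$ norm of such spread-out connections against their large total mass. The proof in~\cite{OA} uses the Harris and van den Berg--Kesten inequalities, and its two-point function is symmetric. Here a spike both creates and destroys potential, and the two-point function need not be symmetric. We carry out both steps by different arguments, which rest on the Markov property and on second moments. No result of~\cite{OA} is used.

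Section~\ref{SEC2} defines the model and states the results. Section~\ref{SEC3} treats invariant weights and ends with the application to~\cite{FGGL}. Section~\ref{SEC4} treats arbitrary weights on trees. Two auxiliary lemmas are proved in Appendix~\ref{AP1}.

\section{Model definition and Main Results}\label{SEC2}

The model is specified by three objects.
\begin{enumerate}
\item[(i)] An infinite connected graph $G=(V,E)$ of bounded degree, with a root $o$.
\item[(ii)] A matrix $w=(w_{i\to j})$, where $w_{i\to j}$ is a positive integer if $\{i,j\}\in E$ and is 0 otherwise. We assume $\lambda:=\sup_i\sum_jw_{i\to j}<\infty$.
\item[(iii)] A leakage parameter $\g\geq0$.
\end{enumerate}
The state space is $\Xc=\{\xi\in\Z_+^V:|\xi|<\infty\}$, where $|\xi|=\sum_i\xi(i)$. Let $e_i$ be the configuration consisting of one unit at $i$. The process $\xi_t$ has generator
\begin{align*}
\Lc f(\xi)={}&\sum_{i:\,\xi(i)\geq1}\Big[f\Big(\xi-\xi(i)e_i+\sum_jw_{i\to j}e_j\Big)-f(\xi)\Big]\\
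&+\g\sum_i\xi(i)\big[f(\xi-e_i)-f(\xi)\big].
\end{align*}
The initial potential plus all the potential delivered up to time $t$ is dominated by a pure birth process in which each individual produces $\lambda$ new ones at rate 1. So there is no explosion, and $\sup_{s\le t}|\xi_s|$ has moments of all orders.

We use the graphical representation of~\cite{N}. Each neuron $i$ carries independent Poisson processes $N_i^*$ of rate 1 and $N_{i,k}^\dagger$, $k\geq1$, of rate $\g$. At an arrival of $N_i^*$, neuron $i$ spikes if it is active. At an arrival of $N^\dagger_{i,k}$, it loses one unit if it has at least $k$. These operations preserve the coordinatewise order, a property we call {\it monotonicity}. We write $\xi_t^\xi$, $\xi_t^i$ and $\xi_t^F$ for the processes started at time 0 from $\xi$, from $e_i$, and from the indicator of a finite set $F$. The process started from $e_i$ at time $s$ is $\xi_t^{i,s}$. The critical values are
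\begin{align*}
\g_l&=\sup\{\g:\p(\xi_t^o(o)\geq1\text{ for arbitrarily large }t)>0\},\\
\g_g&=\sup\{\g:\p(|\xi_t^o|\geq1\text{ for all }t)>0\}.
\end{align*}
Clearly $\g_l\le\g_g$. By Lemma~\ref{LemA}, the process survives globally for every $\g<\g_g$.

The graph $G$ is {\it nonamenable} if $\inf|\partial F|/|F|>0$, where $F$ ranges over the finite non-empty subsets of $V$ and $\partial F$ is the outer vertex boundary. A closed group $\Gamma$ of automorphisms is {\it quasi-transitive} if it has finitely many orbits on $V$. It is {\it unimodular} if $|\Gamma_xy|=|\Gamma_yx|$ for all $x,y$ in a common orbit, where $\Gamma_x$ is the stabilizer of $x$. Our assumption is the following.
\begin{enumerate}
\item[(A)] $G$ is nonamenable, and there is a closed, unimodular, quasi-transitive group $\Gamma$ of automorphisms of $G$ such that $w_{gi\to gj}=w_{i\to j}$ for all $g\in\Gamma$ and $i,j\in V$.
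\end{enumerate}

\begin{Thm}\label{Thm1}
Under {\rm(A)}, we have $\g_l<\g_g<\infty$.
\end{Thm}

A group acts on its Cayley graphs with trivial stabilizers, so this action is unimodular. Moreover, $\T_d$ is a Cayley graph of the free product of $d$ copies of $\Z/2\Z$. This gives the following.

\begin{Cor}
We have $\g_l<\g_g$ on every Cayley graph of a finitely generated nonamenable group, for all positive weights such that $w_{x\to xs}$ depends only on the generator $s$. In particular, $\g_l<\g_g$ on $\T_d$ for every $d\geq3$ and every constant weight.
\end{Cor}

Theorem~\ref{Thm1} is a consequence of a decay estimate. Let $P_t(i,j)=\E\,\xi_t^i(j)$, written $P_t^\g$ when the parameter matters, and let $\|\cdot\|$ be the operator norm on $\ell^2(V)$.

\begin{Thm}\label{Thm2}
Under {\rm(A)}, $\g_g$ is finite, and there are $C<\infty$ and $a\in(0,\g_g]$ such that
\begin{equation}\label{decay}
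\|P_t^\g\|\leq C\exp\big(-at+(\g_g-\g)^+t\big)\qquad\text{for all }\g,t\geq0.
\end{equation}
\end{Thm}

Indeed, the expected number of spikes of neuron $j$ is at most $\int_0^\infty P_t(o,j)\,dt$, which is finite when $\g>\g_g-a$. Every neuron then receives finitely many inputs, so it is eventually at rest. Hence $\g_l\leq\g_g-a$, and Theorem~\ref{Thm1} follows.

Our last result needs no invariance. As in~\cite{N}, give each vertex $i$ of $\T_d$ a level $l(i)\in\Z$, so that $i$ has one parent at level $l(i)-1$ and $d-1$ children at level $l(i)+1$. Let $w_1$ be the largest weight from a neuron to its parent, $w_2$ the largest weight from a neuron to a child, and $w_0\geq1$ the smallest weight between neighbors. Put $H(n)=1+\frac12+\dots+\frac1n$.

\begin{Thm}\label{Thm3}
On $\T_d$, with any weights as in {\rm(ii)}, we have $\g_l<\g_g$ whenever
\[
d>4\,\frac{H(w_1)H(w_2)}{H(w_0)^2}+1.
\]
\end{Thm}

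Since $1\leq H(n)\leq n$, this contains~\eqref{old}. For example, if $w_1=w_2=100$, then $d\geq109$ suffices, whereas~\eqref{old} asks for $d\geq40002$.

\begin{Rmk}
We do not settle all weight matrices on trees of small degree, and related models suggest that nonamenability alone is not enough. Consider a branching random walk on $\T_d$ that gives birth at rate $\alpha$ onto the parent and at rate $\beta$ onto each child. It is invariant under a transitive nonunimodular group. Its global and local growth rates, $\alpha+(d-1)\beta$ and $2\sqrt{(d-1)\alpha\beta}$, coincide when $\alpha=(d-1)\beta$. See also~\cite{PS} for nonhomogeneous trees on which the contact process has a single transition.
\end{Rmk}

The strategy for Theorem~\ref{Thm2} is to prove an alternative that holds for every $\g$: either $\|P_t\|$ decays exponentially, or there is a time at which the process multiplies the size of every finite initial set, in expectation. The second property implies survival and persists when $\g$ is slightly increased. So it is the first that holds at $\g_g$.

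\section{Decay at the Critical Value --- Proof of Theorem~\ref{Thm2}}\label{SEC3}

Throughout this section we assume (A) and fix $\g\geq0$. The letters $c,C$ denote positive finite constants that depend only on $G,o,w,\Gamma,\g$ and may change from line to line. Let $O=\Gamma o$, and choose an integer $r_0$ such that every neuron is within distance $r_0$ of $O$.

\subsection{Kernels and a criterion for survival}

A {\it kernel} is a non-negative function $B$ on $V\times V$. It is {\it invariant} if $B(gi,gj)=B(i,j)$ for $g\in\Gamma$. Kernels on $O\times O$ are extended by zero. Inequalities between kernels are entrywise, and $B\le B'$ implies $\|B\|\le\|B'\|$.

The mass-transport principle (\cite[Corollary~3.5]{BLPS}, \cite[Corollary~8.11]{LP}) gives orbit representatives $o_k$ and numbers $\sigma_k>0$ such that
\[
\sum_k\sigma_k\sum_jB(o_k,j)=\sum_k\sigma_k\sum_iB(i,o_k)
\]
for every invariant kernel $B$. Together with Schur's test, it yields
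\begin{equation}\label{MT1}
\|B\|+\sup_j\sum_iB(i,j)\leq C\sup_i\sum_jB(i,j).
\end{equation}
If the invariant kernel $B$ is supported on $O\times O$, it yields
\begin{equation}\label{MT2}
\|B\|\leq\sum_yB(o,y)=\sum_xB(x,o).
\end{equation}

Let $A_n^x=\{y\in O:\xi_n^x(y)\geq1\}$, and define $A_n^F$ and $A_n^{x,s}$ in the same way. For $i,j\in V$, $x,y\in O$ and $n\in\Z_+$, set
\begin{gather*}
q_t(i,j)=\p(\xi_t^i(j)\geq1),\qquad \mu_t=\sup_i\E|\xi_t^i|,\\
p_n(x,y)=\p(y\in A_n^x),\qquad m_n=\E|A_n^o|,\qquad\chi_n=m_0+\dots+m_n.
\end{gather*}
Thus $\chi_0=1$, and $\|p_n\|\leq m_n$ by~\eqref{MT2}. The generator applied to $\xi\mapsto|\xi|$ is at most $(\lambda-1-\g)|\xi|$. This, \eqref{MT1}, and the Markov property with Lemma~\ref{LemA}(a) give, in turn,
\begin{equation}\label{sub}
\mu_t\leq e^{(\lambda-1-\g)t},\qquad\|P_t\|\leq C\mu_t,\qquad P_{s+t}\leq P_sP_t.
\end{equation}
In particular $\g_g\leq\lambda-1$, as in~\cite{N}.

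An active neuron $i$ stays active until the next arrival of $N_i^*$ or $N_{i,1}^\dagger$. We use this in two ways. First, say that a self-avoiding path $x_0,\dots,x_r$ {\it transmits} during $(n,n+1]$ if, in that interval,
\begin{itemize}
\item none of $N^\dagger_{x_0,1},\dots,N^\dagger_{x_r,1}$ and $N^*_{x_r}$ has an arrival;
\item each of $N^*_{x_0},\dots,N^*_{x_{r-1}}$ has exactly one arrival, and these occur in that order.
\end{itemize}
This has probability $b(r)=e^{-(1+\g)(r+1)}/r!$. If it happens and $x_0$ is active at time $n$, then $x_r$ is active at time $n+1$.

Second, put a token on an active neuron $j$ and fix a neighbor $j'$. Move the token between $j$ and $j'$ at each arrival of $N^*$ at its position, and destroy it at an arrival of $N^\dagger_{\cdot,1}$ at its position. While the token exists, its position is active. After a time $r$ it is at $j$ with probability $e^{-\g r}(1+e^{-2r})/2$. Therefore
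\begin{equation}\label{token}
q_t\geq\tfrac12e^{-\g(t-s)}q_s\qquad(0\leq s\leq t).
\end{equation}

\begin{Lem}\label{LemComp}
For $n\in\Z_+$ and $t\in[n,n+1]$, we have $\|P_t\|\leq C\|p_n\|$ and $\mu_t\leq Cm_n$. In particular, $\chi_{n+1}\leq C\chi_n$.
\end{Lem}

\begin{proof}
Applying $\Lc$ to the coordinate functions and then using~\eqref{token}, we get
\[
P_t=e^{-(1+\g)t}I+\int_0^te^{-(1+\g)(t-s)}q_sw\,ds\leq2q_t(I+w).
\]
For each $i$, pick $\bar\imath\in O$ within distance $r_0$ of $i$. The map $i\mapsto\bar\imath$ has fibers of bounded size. For $n\geq2$, transmission during the first and last time units gives $p_n(\bar\imath,\bar\jmath)\geq b(r_0)^2q_{n-2}(i,j)$. Hence $q_{n-2}$, and so also $P_{n-2}$, has norm at most $C\|p_n\|$ and row sums at most $Cm_n$. Now use $P_t\leq P_{n-2}P_{t-n+2}$ and~\eqref{sub}. For $n\leq1$ the claim follows from $p_n(o,o)\geq b(0)$. Finally, $m_{n+1}\le\mu_{n+1}\le Cm_n$.
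\end{proof}

By Lemmas~\ref{LemComp} and~\ref{LemVar}, for $x\in O$ and finite $F\subset O$,
\begin{equation}\label{var}
\E|\xi_n^x|^2\leq C\chi_n^3,\qquad\Var|A_n^F|\leq C\chi_n^3|F|.
\end{equation}
We call the process {\it expanding} if there is $n\geq1$ such that
\[
\E|A_n^F|\geq4|F|\qquad\text{for every finite }F\subset O.
\]

\begin{Pro}\label{PropSurv}
If the process is expanding at $\g$, then $\g<\g_g$.
\end{Pro}

\begin{proof}
By Lemma~\ref{LemA}(b), there is $\g'>\g$ at which $\E|A_n^F|\geq3|F|$ for all finite $F\subset O$. We work at $\g'$. By~\eqref{var} and Chebyshev's inequality, there is $C'<\infty$ such that
\[
\p\big(|A_n^F|<2|F|\big)\leq C'/|F|
\]
for all non-empty $F$. If $|F|\geq4C'$, the Markov property and monotonicity give
\[
\p\big(|A_{kn}^F|\geq2^k|F|\text{ for all }k\big)\geq1-\sum_{k\geq0}\frac{C'}{2^k|F|}\geq\frac12.
\]
They also give $\E|A_{kn}^o|\geq3^k$, so for some $k$ we have $|A_{kn}^o|\geq4C'$ with positive probability. The process therefore survives at $\g'$.
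\end{proof}

The main step is the other half of the alternative.

\begin{Pro}\label{PropKey}
If $\|P_t\|\geq1$ for all $t\geq0$, then the process is expanding.
\end{Pro}

We assume its hypothesis until its proof is complete. By Lemma~\ref{LemComp}, there is then $c_0\in(0,1]$ such that
\begin{equation}\label{stand}
m_n\geq\|p_n\|\geq c_0,\qquad\chi_n\geq c_0(n+1)\qquad\text{for all }n.
\end{equation}

\subsection{Explorations and probes}

The {\it cell} $(i,k)\in V\times\Z_+$ contains the arrivals of all Poisson processes of neuron $i$ during $(k,k+1]$. Different cells are independent. An {\it exploration} is a randomized algorithm that inspects cells one at a time and almost surely stops. Each of its decisions depends only on what it has seen and on auxiliary randomness independent of the cells. Its {\it record} $X$ lists the inspected cells, their contents and the decisions taken. We write $R$ for the set of inspected cells.

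A family of explorations indexed by $O$ is {\it invariant} if the following holds for $g\in\Gamma$: running the exploration indexed by $gy$ on the cells moved by $g$ produces, in law, the image under $g$ of the record indexed by $y$.

\begin{Lem}\label{LemExp}
Let $X$ be the record of an exploration, and let $(X^y)_{y\in O}$ be the records of an invariant family. Let $F\subset O$, and suppose that for each $y\in F$ the auxiliary randomness of $X^y$ is independent of that of $X$. Let $f,g$ be functions with $0\leq f(X,X')\leq g(X)$ for all pairs of records. Then
\[
\sum_{y\in F}\E f(X,X^y)\leq\sum_{y\in F}\E f(X,\tilde X^y)+C\,\E\big[g(X)|R|\big]\,\E|R^o|,
\]
where $\tilde X^y$ is a copy of $X^y$ independent of $X$. The sum on the right may be omitted if $f$ vanishes on pairs of records with disjoint inspected sets.
\end{Lem}

\begin{proof}
Given $X$, the cells outside $R$ are independent and have their original laws. Replace the contents of the cells in $R$ by fresh samples. The resulting field has the original law and is independent of $X$. Run the exploration indexed by $y$ on this field, with unchanged auxiliary randomness, to obtain $\tilde X^y$ and $\tilde R^y$. If $\tilde R^y\cap R=\varnothing$, then $\tilde X^y=X^y$. Hence
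\[
f(X,X^y)\leq f(X,\tilde X^y)\1\{R\cap\tilde R^y=\varnothing\}+g(X)|R\cap\tilde R^y|.
\]
Applying~\eqref{MT1} to $B(y,i)=\sum_k\p((i,k)\in R^y)$ shows that $\sum_{y\in O}\p(v\in R^y)\leq C\,\E|R^o|$ for every cell $v$. Take expectations and sum over $y$.
\end{proof}

The process $\xi^x$ can be followed up to time $n+1$ by an exploration. For $k=0,\dots,n$, inspect $(i,k)$ for each $i$ that is active at time $k$. Then run the dynamics through $(k,k+1]$, inspecting a further cell $(i,k)$ whenever a new neuron $i$ becomes active. Let $R_n^x$ be the inspected set. It contains $(y,k)$ whenever $k\le n$ and $y\in A_k^x$.

By comparison with the pure birth process, the number of cells inspected at step $k$ has conditional mean at most $C|\xi^x_k|$ and conditional second moment at most $C|\xi^x_k|^2$. By Lemma~\ref{LemComp}, \eqref{var}, \eqref{stand} and Minkowski's inequality,
\begin{equation}\label{range}
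\E|R_n^x|\leq C\chi_n,\qquad\E|R_n^x|^2\leq C(n+1)^2\chi_n^3\leq C\chi_n^5.
\end{equation}

A {\it probe of size} $L\in\{1,2,\dots\}$ is a family of explorations, one for each {\it launch point} $(x,n)\in O\times\Z_+$, that is invariant under $\Gamma$ and under time shifts and has the following properties.
\begin{itemize}
\item It proceeds in rounds $k=n,n+1,\dots$, and in round $k$ it inspects only cells of the form $(i,k)$.
\item After round $k$ it either continues, or fails, or succeeds with an {\it output} $y\in O$ at time $k+1$. In the last case, $y\in A_{k+1}^{x,n}$ almost surely.
\item It uses at most $L$ rounds and inspects at most $L$ cells in all. Its probability of success, denoted by $u$, is positive.
\end{itemize}
Different launches always use independent auxiliary randomness. Let $S(x,y)$ be the probability that the probe launched at $(x,0)$ outputs $y$. The kernel $S$ is invariant with row sums $u$, so by~\eqref{MT2},
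\[
\kappa:=\|S\|/u\in(0,1].
\]
The probe has {\it fixed duration} $M\le L$ if it uses at most $M$ rounds and can succeed only $M$ time units after its launch. Constants $c,C$ will never depend on the probe.

The {\it $j$-th power} of a probe runs it $j$ times in succession, each run being launched at the place and time of the previous output. It fails if any run fails. By monotonicity, this is a probe of size $jL$. Each run uses only cells later than all those inspected before it. So the power has success probability $u^j$ and kernel $S^j$, and its ratio is at most $\kappa^j$.

Nonamenability is used only in the next lemma.

\begin{Lem}\label{LemBasic}
There is a probe with $\kappa<1$.
\end{Lem}

\begin{proof}
Join two distinct points of $O$ when their distance in $G$ is at most $2r_0+1$. This defines a connected regular graph on $O$, and we claim that it is nonamenable. Let $F\subset O$ be finite, and let $F^+$ be its $r_0$-neighborhood in $G$. Each vertex of $\partial F^+$ is within distance $r_0$ of a point of $O$, and that point lies in the boundary of $F$ in the new graph. This boundary therefore has at least $c|\partial F^+|\geq c|F|$ points.

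On a nonamenable regular graph, the transition kernel $Q$ of simple random walk satisfies $\|Q\|<1$; see~\cite[Theorem~6.7]{LP}. From $(x,n)$, choose $y$ with law $Q(x,\cdot)$ and a uniform geodesic of $G$ from $x$ to $y$, of length $r$ say. Inspect the cells $(i,n)$ along it. If it transmits, output $y$ with probability $b(2r_0+1)/b(r)$. In all other cases, fail. Then $S=b(2r_0+1)Q$, so $\kappa=\|Q\|$.
\end{proof}

The process itself offers many places from which to launch a probe. Using them raises the probability of success at little cost in $\kappa$.

\begin{Lem}\label{LemBoost}
Given a probe with parameters $L,u,\kappa$, there is a probe of some finite size whose parameters satisfy
\[
u'\geq cL^{-4}u^{3/4},\qquad\kappa'\leq CL^4\kappa.
\]
\end{Lem}

\begin{proof}
Let $n$ be the largest integer with $\chi_n\leq u^{-1/4}$, which exists by~\eqref{stand}, and put $\chi=\chi_n$. By Lemma~\ref{LemComp}, $\chi\geq cu^{-1/4}$. Choose a residue class modulo $L$ whose intersection $\Lambda$ with $\{0,\dots,n\}$ satisfies $\sum_{k\in\Lambda}m_k\geq\chi/L$.

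Fix $x\in O$, and launch the given probe from every $(z,k)$ with $k\in\Lambda$ and $z\in A_k^x$. Let $W_k$ be the number of successes among the launches made at time $k$, and set
\[
W=\sum_{k\in\Lambda}W_k,\qquad U=\sum_{k\in\Lambda}|A_k^x|.
\]
Condition on the Poisson processes up to time $k\in\Lambda$ and on the records of the earlier launches, all of which have ended by then. The conditional mean of $W_k$ is $u|A_k^x|$. For the conditional variance, apply Lemma~\ref{LemExp} to each launch and the other launches at time $k$. Take for $f$ the indicator that both succeed and for $g$ the indicator that the first does. This bounds the conditional variance by $(u+CuL^2)|A_k^x|$.

The variables $W_k-u|A_k^x|$, $k\in\Lambda$, are martingale differences. Therefore
\[
\E W=u\,\E U\geq u\chi/L,\qquad\E(W-uU)^2\leq CL^2u\chi.
\]
Since $U\leq|R_n^x|$ and $u\chi^4\leq1$, it follows from~\eqref{range} that
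\[
\E W^2\leq CL^2u\chi+Cu^2\chi^5\leq CL^2u\chi.
\]
Hence $\p(W\geq1)\geq(\E W)^2/\E W^2\geq cL^{-4}u\chi$.

The new probe follows $\xi^x$ and runs these launches in parallel, round by round. It stops after the first round in which some launch succeeds, and returns the output of a uniformly chosen successful launch. This output is valid by monotonicity. If $W=0$, the new probe fails after $n+L$ rounds.

This procedure inspects finitely many cells almost surely. We make it fail if it attempts to inspect more than $L'$ cells, where $L'\geq n+L$ is so large that the probability of success is at most halved. Then
\[
u'\geq cL^{-4}u\chi\geq cL^{-4}u^{3/4}.
\]
A union bound over the launches gives $S'\leq\sum_{k\leq n}p_kS$. So $\|S'\|\leq\chi u\kappa$, and $\kappa'\leq CL^4\kappa$.
\end{proof}

The lemma gives no bound on the new size. None is needed, because under powers the size grows only linearly.

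\begin{Lem}\label{LemGood}
For every $\delta>0$, there is a probe of fixed duration with
\[
\|S\|\leq\delta\,(u/L^2)^{30}.
\]
\end{Lem}

\begin{proof}
Call $\beta>0$ {\it attainable} if some probe has $\kappa<1$ and $u>\kappa^\beta$. By Lemma~\ref{LemBasic}, some $\beta$ is attainable. Take a probe that attains $\beta$, and apply Lemma~\ref{LemBoost} to its $j$-th power. We obtain
\[
u'\geq c(jL)^{-4}u^{3j/4},\qquad\kappa'\leq C(jL)^4\kappa^j.
\]
Since $u>\kappa^\beta$ strictly, for large $j$ we have $\kappa'<1$ and $u'>(\kappa')^{3\beta/4}$. So $3\beta/4$ is attainable.

After finitely many repetitions, we reach a probe with $\|S\|\leq\kappa<u^{30}$. For some $M\leq jL$, its $j$-th power succeeds exactly $M$ time units after launch with probability at least $u^j/(jL)$. Stop the power after $M$ rounds, and count every other outcome as a failure. This is a probe of fixed duration, with size $L_j=jL$, success probability $u_j\geq u^j/(jL)$ and kernel $S_j\leq S^j$. Finally,
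\[
\frac{\|S_j\|}{(u_j/L_j^2)^{30}}\leq(jL)^{90}\Big(\frac{\|S\|}{u^{30}}\Big)^j\longrightarrow0\qquad(j\to\infty).\qedhere
\]
\end{proof}

\subsection{From probes to expansion}

Consider a probe of fixed duration $M$, and launch it from $(x,0)$ for every $x\in O$. Let $Z_n^x=A_{M+n}^{y,M}$ if the launch from $x$ outputs $y$, and let $Z_n^x=\varnothing$ if it fails. By monotonicity, $Z_n^x\subset A_{M+n}^F$ whenever $x\in F$. The next lemma limits the overlap of these sets, whatever the shape of $F$.

\begin{Lem}\label{LemSpread}
There is $c_1\in(0,1]$, independent of the probe, with the following property. If $\|S\|\chi_n^6\leq1$, then for every finite $F\subset O$,
\[
\E\Big|\bigcup_{x\in F}Z_n^x\Big|\geq c_1uL^{-2}\,m_n|F|.
\]
\end{Lem}

\begin{proof}
Let $J(y,y')=\E|A_n^y\cap A_n^{y'}|$, so that $J\leq m_n$. The two sets can meet only if $R_n^y$ meets $R_n^{y'}$. By the last assertion of Lemma~\ref{LemExp}, together with~\eqref{MT2} and~\eqref{range},
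\[
\|J\|\leq\sum_{y'}J(o,y')\leq C\,\E|R_n^o|^2\,\E|R_n^o|\leq C\chi_n^6.
\]
Let $Y_x$ be the output of the launch from $x$. The launches use only the time interval $(0,M]$. Hence $\E|Z_n^x|=um_n$ and $\E|Z_n^x\cap Z_n^{x'}|=\E J(Y_x,Y_{x'})$, where $J$ is read as 0 if either launch fails.

For $x\ne x'$, apply Lemma~\ref{LemExp} with $f=J(Y_x,Y_{x'})$ and with $g$ equal to $m_n$ times the indicator that the launch from $x$ succeeds. Adding the terms with $x=x'$, we get
\[
\sum_{x,x'\in F}\E|Z_n^x\cap Z_n^{x'}|\leq um_n|F|+\langle\1_F,SJS^*\1_F\rangle+CL^2um_n|F|.
\]
The middle term is at most $C\|S\|^2\chi_n^6|F|\leq Cu|F|$. Since $m_n\geq c_0$, the right side is at most $CL^2um_n|F|$. The Cauchy--Schwarz inequality, applied to the random function $\sum_{x\in F}\1_{Z_n^x}$, now gives
\[
(um_n|F|)^2\leq\E\Big|\bigcup_{x\in F}Z_n^x\Big|\cdot CL^2um_n|F|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropKey}]
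Suppose that the process is not expanding. Let $\delta>0$ be small; how small will depend only on the constants $c,C$. By Lemma~\ref{LemGood}, there is a probe of fixed duration $M$ such that
\[
\|S\|\leq\delta\theta^{30},\qquad\text{where }\theta=c_1uL^{-2}\leq1.
\]
Let $K$ be the least integer greater than $16/(c_0\theta)^2$, and let $T=KM$. Since $M\leq L\leq\theta^{-1}$, we have $T\leq C\theta^{-3}$. We shall obtain incompatible upper and lower bounds for $m_T$.

\medskip\noindent{\it Step 1: the upper bound.}
If $\|S\|\chi_n^6\leq1$, then $m_n\leq4/\theta$. Otherwise Lemma~\ref{LemSpread} would make the process expanding, at time $M+n$.

Suppose that $1\le n\leq T$ and that $m_k\leq4/\theta$ for all $k<n$. Then $\chi_n\leq C\chi_{n-1}\leq C\theta^{-4}$, so $\|S\|\chi_n^6\leq C\delta\leq1$ for small $\delta$. Induction from $m_0=1$ therefore gives
\begin{equation}\label{upper}
m_n\leq4/\theta,\qquad\chi_n\leq C\theta^{-4},\qquad\|S\|\chi_n^6\leq1\qquad(0\leq n\leq T).
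\end{equation}

\medskip\noindent{\it Step 2: launches at successive times.}
Launch the probe from every $(z,kM)$ with $z\in O$ and $0\leq k<K$. Let $Z^{z,k}=A_T^{y,(k+1)M}$ if this launch outputs $y$, and let $Z^{z,k}=\varnothing$ if it fails. For $x\in O$ and $0\le k\le K$, define the increasing sets
\[
D_k^x=\bigcup_{l<k}\ \bigcup_{z\in A_{lM}^x}Z^{z,l}\ \subset\ A_T^x.
\]
Let $\Fc_k$ be generated by the Poisson processes up to time $kM$ and by the records of the launches made before that time. For $k<K$, set
\[
\phi_k^x(z)=\E\big[\,|Z^{z,k}\cap D_k^x|\ \big|\ \Fc_k\big],\qquad
F_k^x=\big\{z\in A_{kM}^x:\phi_k^x(z)\leq c_0\theta/2\big\}.
\]
The finite set $F_k^x$ is $\Fc_k$-measurable, while the family $(Z^{z,k})_{z\in O}$ is independent of $\Fc_k$. By~\eqref{upper}, we may apply Lemma~\ref{LemSpread} to $F_k^x$ with $n=T-(k+1)M$. Since $m_n\geq c_0$,
\begin{equation}\label{incr}
\E\big[\,|D_{k+1}^x\setminus D_k^x|\ \big|\ \Fc_k\big]
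\geq c_0\theta|F_k^x|-\sum_{z\in F_k^x}\phi_k^x(z)\geq\frac{c_0\theta}2|F_k^x|.
\end{equation}

\medskip\noindent{\it Step 3: the sets $F_k^x$ are not small.}
For $l<k<K$, consider the invariant kernel
\[
J_{l,k}(y,z)=\E\big|A_T^{y,(l+1)M}\cap Z^{z,k}\big|,\qquad y,z\in O.
\]
We bound its column sums by Lemma~\ref{LemExp}. The first exploration performs the launch from $(z,kM)$ and, if it succeeds, follows the process from the output up to time $T+1$. By~\eqref{range} and~\eqref{upper}, its inspected set satisfies
\[
|Z^{z,k}|\leq|R|,\qquad\E|R|^2\leq2L^2+C\chi_T^5\leq C\theta^{-20}.
\]
The exploration indexed by $y$ follows $\xi^{y,(l+1)M}$ up to time $T+1$, and inspects at most $C\theta^{-4}$ cells on average. If the two sets in the definition of $J_{l,k}$ share a point $i$, then both explorations inspect $(i,T)$. Hence, by~\eqref{MT2},
\[
\|J_{l,k}\|\leq\sum_yJ_{l,k}(y,z)\leq C\theta^{-24}.
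\]

Next, take a union bound over the launches that make up $D_k^x$. Using the independence of the time intervals $(0,lM]$, $(lM,(l+1)M]$ and $((l+1)M,T]$, we obtain
\[
\E\phi_k^x(z)\leq\sum_{l<k}\big(p_{lM}SJ_{l,k}\big)(x,z).
\]
Let $f_k(x,z)=\p(z\in F_k^x)$. This kernel is invariant, because the joint law of the cells and the launches is. By Markov's inequality,
\[
p_{kM}\leq f_k+\frac2{c_0\theta}\sum_{l<k}p_{lM}SJ_{l,k}.
\]
The last term has norm at most $C\theta^{-1}\chi_T\|S\|\theta^{-24}\leq C\delta$, which is at most $c_0/2$ for small $\delta$. But $\|p_{kM}\|\geq c_0$ by~\eqref{stand}. It follows from~\eqref{MT2} that
\begin{equation}\label{safe}
\E|F_k^o|\geq\|f_k\|\geq c_0/2.
\end{equation}

\medskip\noindent{\it Step 4: the contradiction.}
Taking expectations in~\eqref{incr}, summing over $k<K$ and using~\eqref{safe}, we find
\[
m_T\geq\E|D_K^o|\geq Kc_0^2\theta/4>4/\theta.
\]
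This contradicts~\eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm2}]
The process survives when $\g=0$, so $0\leq\g_g\leq\lambda-1$ by~\eqref{sub}. By Proposition~\ref{PropSurv}, it is not expanding at $\g_g$. By Proposition~\ref{PropKey}, there is then $t_0>0$ with $\|P_{t_0}^{\g_g}\|<1$. It follows from~\eqref{sub} that $\|P_t^{\g_g}\|\leq Ce^{-at}$ for some $a>0$ and all $t$. Since $P_t^{\g_g}(o,o)\geq\frac12e^{-\g_gt}$ by~\eqref{token}, we have $a\leq\g_g$. Finally, Lemma~\ref{LemA}(b) gives $P_t^\g\leq e^{(\g_g-\g)^+t}P_t^{\g_g}$ for every $\g$, which proves~\eqref{decay}.
\end{proof}

\paragraph{Application.}
Let $\eta_t$ be the $\{0,1\}$-valued system of Ferrari et al.~\cite{FGGL}. An active neuron spikes at rate 1, becoming inactive and activating all its neighbors, and it becomes inactive without spiking at rate $\g$. Let $\g_1$ and $\g_2$ be its critical values for local and global survival from $e_o$. The inequality $\g_1<\g_2$ was proved in~\cite{N} on $\T_d$ for $d\geq6$.

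\begin{Cor}
If $G$ is nonamenable and has a closed, unimodular, quasi-transitive group of automorphisms, then $\g_1<\g_2$. In particular, this holds on $\T_d$ for all $d\geq3$.
\end{Cor}

\begin{proof}
Construct $\eta_t$ from the processes $N_i^*$ and $N_{i,1}^\dagger$. It is monotone, and it is dominated by $\xi_t$ with unit weights. Consider space-time paths that jump to a neighbor at each arrival of $N^*$ at their position, stay put otherwise, and meet no arrival of $N^\dagger_{\cdot,1}$. A neuron is active exactly when such a path reaches it from an initially active neuron.

With these paths in place of lines of descent, the proof of Lemma~\ref{LemA} applies, sums of initial configurations being replaced by maxima. The proof of Lemma~\ref{LemVar} also applies, and it needs no estimate of $\sum_i\eta(i)^2$, since this equals $|\eta|$. The first display in the proof of Lemma~\ref{LemComp} is replaced by the identity $P_t=q_t$. Transmission and the token use only $N^*_i$ and $N^\dagger_{i,1}$. The rest of this section, and the deduction of Theorem~\ref{Thm1}, are unchanged.
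\end{proof}

\section{Arbitrary Weights on Trees --- Proof of Theorem~\ref{Thm3}}\label{SEC4}

We keep the two tools of~\cite{N}, a weighting by levels and an embedded branching process, but we count spikes instead of units of potential. For $\g>0$, let $\pi_k=\pi_k(\g)$ be the probability that at least one of $k$ independent exponential lifetimes of rate $\g$ exceeds an independent exponential time of rate 1. Thus
\[
\pi_k=1-\prod_{n=1}^k\frac{n\g}{1+n\g}.
\]
For $k\ge1$, this decreases continuously and strictly from 1 to 0 as $\g$ goes from 0 to $\infty$. Moreover $\pi_k-\pi_{k-1}=(1-\pi_k)/(k\g)$, with $\pi_0=0$. So $\pi_k/H(k)$ is the average, with weights $1/n$, of the first $k$ terms of the decreasing sequence $(1-\pi_n)/\g$. Consequently,
\begin{equation}\label{harm}
\pi_k\leq\frac{H(k)}{H(w_0)}\,\pi_{w_0}\qquad(k\geq w_0).
\end{equation}

We use the construction by units given in the proof of Lemma~\ref{LemA}. For a walk $o=x_0,x_1,\dots,x_r$ on $\T_d$, let $\tau_0$ be the first arrival of $N_o^*$, and let $\tau_n$ be the first arrival of $N^*_{x_n}$ after $\tau_{n-1}$. Call the walk {\it open} if the initial unit lasts until $\tau_0$ and, for each $n\geq1$, some unit placed at $x_n$ by the arrival $(x_{n-1},\tau_{n-1})$ lasts until $\tau_n$. The spikes of $\xi^o$ are exactly the endpoints $(x_r,\tau_r)$ of open walks. By the strong Markov property, the walk is open with probability
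\[
\pi_1\prod_{n=1}^r\Pi(x_{n-1},x_n),\qquad\text{where }\Pi(i,j)=\pi_{w_{i\to j}}.
\]

\begin{Pro}\label{PropTree}
If $4(d-1)\pi_{w_1}\pi_{w_2}<1$, the process does not survive locally. If $(d-1)\pi_{w_0}>1$, it survives globally.
\end{Pro}

\begin{proof}
Let $\nu(i)=\rho^{l(i)}$, where $\rho=\sqrt{\pi_{w_1}/((d-1)\pi_{w_2})}$. Then
\[
\Pi\nu\leq\big(\pi_{w_1}\rho^{-1}+(d-1)\pi_{w_2}\rho\big)\nu=\alpha\nu,\qquad\alpha=2\sqrt{(d-1)\pi_{w_1}\pi_{w_2}}.
\]
The expected number of spikes of $j$ is at most $\sum_r\Pi^r(o,j)\leq\sum_r\alpha^r\nu(o)/\nu(j)$. If $\alpha<1$, this is finite for every $j$, which rules out local survival.

For the second assertion, consider only walks that always step to a child, and use only the first $w_0$ units delivered at each step. Steps to different neurons use different Poisson processes and different lifetimes. So, given that the initial unit lasts until $\tau_0$, the neurons reached form a Galton--Watson tree with binomial offspring law of mean $(d-1)\pi_{w_0}>1$. With positive probability there are infinitely many spikes. As there is no explosion, the process survives.
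\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm3}]
The hypothesis forces $d\geq6$, so there is $\g_0>0$ with $\pi_{w_0}(\g_0)=1/(d-1)$. By Proposition~\ref{PropTree}, $\g_g\geq\g_0$. At $\g_0$, inequality~\eqref{harm} gives
\[
4(d-1)\pi_{w_1}\pi_{w_2}\leq\frac{4H(w_1)H(w_2)}{(d-1)H(w_0)^2}<1.
\]
The left side is continuous and decreasing in $\g$, so it is less than 1 on $(\g_0-\varepsilon,\infty)$ for some $\varepsilon\in(0,\g_0)$. By Proposition~\ref{PropTree} again, $\g_l\leq\g_0-\varepsilon<\g_g$.
\end{proof}

\appendix
\section{Appendix}\label{AP1}

The following lemmas do not use (A). The first rests on an additive construction in the sense of Harris~\cite{Ha}. The monotonicity in $\g$ that it contains was already proved in~\cite{N}.

\begin{Lem}\label{LemA}
Let $\xi,\xi'\in\Xc$, $j\in V$ and $t\geq0$.
\begin{enumerate}
\item[(a)] $\E\,\xi_t^{\xi+\xi'}(j)\leq\E\,\xi_t^\xi(j)+\E\,\xi_t^{\xi'}(j)$.
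\item[(b)] If $\g$ is raised to $\g'$, the process decreases stochastically. Each of $\E\,\xi_t^\xi(j)$ and $\p(\xi_t^\xi(j)\geq1)$ remains at least $e^{-(\g'-\g)t}$ times its former value.
\end{enumerate}
\end{Lem}

\begin{proof}
Regard the initial potential as a set of individual {\it units}, born at time 0. To each arrival $s$ of $N_i^*$ and each neighbor $j$ of $i$, attach $w_{i\to j}$ further units, placed at $j$ and born at time $s$. Give all units independent exponential lifetimes of rate $\g$, infinite if $\g=0$.

A unit is {\it present} from its birth until its lifetime ends or $N^*$ has an arrival at its location, whichever comes first. In the second case, all the units attached to that arrival are its {\it children}. At each neuron, count the present units that are initial or descend from an initial unit. Since lifetimes are memoryless, these counts form a Markov process with generator $\Lc$.

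The descendants of a union of two sets of initial units are the union of their descendants. This proves (a).

For (b), remove units independently at the additional rate $\g'-\g$. This gives the process with parameter $\g'$, and it can only lower the counts. A unit counted at time $t$ in the original process has a line of descent from time 0, of total duration $t$. Given the original process, a chosen such line escapes the additional removals with probability $e^{-(\g'-\g)t}$. Both bounds follow.
\end{proof}

\begin{Lem}\label{LemVar}
Suppose that $|f(\xi)-f(\xi')|\leq\sum_i|\xi(i)-\xi'(i)|$ on $\Xc$. Then, for every finite $F\subset V$ and every $t\geq0$,
\[
\Var f(\xi_t^F)\leq C|F|\Big(\sup_{s\leq t}\mu_s\Big)^2\Big(1+\int_0^t\mu_s\,ds\Big),
\]
where $\mu_s=\sup_i\E|\xi_s^i|$ and $C$ depends only on $G,w,\g$.
\end{Lem}

\begin{proof}
Let $h_s(\xi)=\E f(\xi_s^\xi)$ and $\bar\mu=\sup_{s\leq t}\mu_s$. By monotonicity and Lemma~\ref{LemA}(a), for $s\leq t$,
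\[
|h_s(\xi+e_i)-h_s(\xi)|\leq\E|\xi_s^{\xi+e_i}|-\E|\xi_s^\xi|\leq\bar\mu.
\]
So a leak changes $h_s$ by at most $\bar\mu$, and a spike at $i$ changes it by at most $(\xi(i)+\lambda)\bar\mu$.

The variance of $f(\xi_t^F)$ is the expected sum of the squared jumps of the martingale $h_{t-s}(\xi_s^F)$, $0\le s\leq t$. With $\psi(\xi)=\sum_i\xi(i)^2$, we obtain
\[
\Var f(\xi_t^F)\leq C\bar\mu^2\int_0^t\E\psi(\xi_s^F)\,ds.
\]
Leaks decrease $\psi$, and a spike at $i$ changes it by $-\xi(i)^2+\sum_j(2\xi(j)w_{i\to j}+w_{i\to j}^2)$. Since $w$ has bounded row and column sums, $\Lc\psi(\xi)\leq-\psi(\xi)+C|\xi|$. Dynkin's formula and Lemma~\ref{LemA}(a) then give
\[
\int_0^t\E\psi(\xi_s^F)\,ds\leq|F|+C\int_0^t\E|\xi_s^F|\,ds\leq C|F|\Big(1+\int_0^t\mu_s\,ds\Big).
\]
The martingale identities are justified because $\sup_{s\leq t}|\xi_s^F|$ has moments of all orders.
\end{proof}

\begin{thebibliography}{99}

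\bibitem{BLPS} I. Benjamini, R. Lyons, Y. Peres and O. Schramm. Group-invariant percolation on graphs. {\it Geom. Funct. Anal.} 9 (1999), 29--66.

\bibitem{CS} C. Campailla and J. M. Swart. Equivalence of finite and infinite survival and sharpness of the phase transition for additive particle systems. arXiv:2611.11441 (2026).

\bibitem{FGGL} P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach. Phase transition for infinite systems of spiking neurons. {\it J. Stat. Phys.} 172 (2018), 1564--1575.

\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length --- a stochastic model for biological neural nets. {\it J. Stat. Phys.} 151 (2013), 896--921.

\bibitem{Ha} T. E. Harris. Additive set-valued Markov processes and graphical methods. {\it Ann. Probab.} 6 (1978), 355--378.

\bibitem{Hu} T. Hutchcroft. Percolation on hyperbolic graphs. {\it Geom. Funct. Anal.} 29 (2019), 766--810.

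\bibitem{L} T. M. Liggett. Multiple transition points for the contact process on the binary tree. {\it Ann. Probab.} 24 (1996), 1675--1710.

\bibitem{LP} R. Lyons and Y. Peres. {\it Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{N} A. M. B. Nascimento. Multiple phase transitions for an infinite system of spiking neurons. arXiv:2102.03416 (2021).

\bibitem{OA} OpenAI. Nonuniqueness of percolation on nonamenable quasi-transitive graphs. Preprint, 24 September 2026, \texttt{github.com/openai/math}.

\bibitem{P} R. Pemantle. The contact process on trees. {\it Ann. Probab.} 20 (1992), 2089--2116.

\bibitem{PS} R. Pemantle and A. M. Stacey. The branching random walk and contact process on Galton--Watson and nonhomogeneous trees. {\it Ann. Probab.} 29 (2001), 1563--1590.

\bibitem{St} A. M. Stacey. The existence of an intermediate phase for the contact process on trees. {\it Ann. Probab.} 24 (1996), 1711--1726.

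\bibitem{Sw} J. M. Swart. The contact process seen from a typical infected site. {\it J. Theoret. Probab.} 22 (2009), 711--740.

\end{thebibliography}

\end{document}
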